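# Local fits without global parameters for the general Markov model with singular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allman and Rhodes proved that if every 4-taxon marginal of a pattern frequency array fits the general Markov model, with non-singular Markov matrices and under mild further conditions, then one tree with one set of parameters reproduces all of these marginals. We show that for $\kappa\ge3$ bases, non-singularity cannot be traded for larger subsets of taxa. For every $n\ge5$ there is a distribution on $n$ taxa whose proper marginals all have stochastic parameters on subtrees of a single tree, while every stochastic model on $n$ taxa misses some quartet marginal by a constant $c(\kappa)>0$ in total variation. A bounded number of extra hidden states does not restore exact recovery. There are distributions whose proper marginals all fit a tree with five hidden states, but whose quartet marginals together require $\Omega(\sqrt n)$ hidden states on every tree. The same holds with three hidden states if only marginals on at most a fixed fraction $\lambda<1$ of the taxa are required to fit. For $\kappa=2$ and stochastic parameters, quartets suffice with no non-singularity assumption.

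## 1. Introduction

A model of sequence evolution on many taxa is difficult to check directly, since the number of site patterns is exponential in the number of taxa. It is natural to check the model on small subsets instead, and to ask what has been established when every subset passes.

Allman and Rhodes [AR04] answered this question for the general Markov model with $\kappa$ bases. Marginals on $k$ taxa never certify the full distribution. However, Theorem 5 of [AR04] shows that if each quartet marginal arises from suitable parameters, then global parameters exist that reproduce all quartet marginals at once. These are stochastic if the quartet parameters are. For stochastic parameters, "suitable" means that base frequencies are non-zero, no internal Markov matrix is a permutation, and every Markov matrix is non-singular. An example in the same paper shows that triads cannot replace quartets.

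Singular matrices are limits of non-singular ones, so one might expect the last hypothesis to be a convenience. At worst, one might expect to remove it by examining $k$ taxa at a time, for some $k$ depending on $\kappa$, or by allowing the global model a few more hidden states. We show that both expectations are wrong.

Theorem 1 gives, for every $\kappa\ge3$ and $n\ge5$, a distribution whose marginals on $n-1$ taxa all fit the stochastic model exactly, on subtrees of one tree. Yet no stochastic parameters on any tree reproduce its quartet marginals, even to within a total variation error $c(\kappa)$ independent of $n$. The obstruction is a pigeonhole principle. The taxa lie in a row, each of the $n-1$ links between them can serve one of its two ends, and each of the $n$ taxa needs to be served.

Theorem 7 concerns exact fit with more hidden states. It gives a distribution whose proper marginals fit every tree with five states at each internal vertex, while its quartet marginals together fit no tree with fewer than $\Omega(\sqrt n)$ states. Three states suffice locally if the subsets contain at most, say, 99% of the taxa.

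Finally, Theorem 12 shows that for $\kappa=2$, stochastic parameters for all quartets always yield global ones. The restriction $\kappa\ge3$ in Theorem 1 is therefore sharp.

Earlier work on singular parameters leaves this existence question open. Mossel and Roch [MR06] used singular matrices to encode noisy parity. There, as in the checkerboard example of [AR04], small marginals fail to determine the distribution but remain consistent with a global model. The stochastic model has complete semialgebraic descriptions for $\kappa=2$ [ZS11, ART14], and our proof of Theorem 12 follows their approach. For larger $\kappa$, the description of Allman, Rhodes and Taylor [ART14] covers non-singular parameters and explicitly leaves aside matrices of intermediate rank.

The closest negative result we know concerns matrices. Moitra [Moi16] showed that nonnegative rank greater than three need not be witnessed by a small submatrix. On the other hand, Hrubeš [Hru24] showed that a matrix of nonnegative rank $r$ has a submatrix with at most $r^3$ rows and columns whose nonnegative rank is $r$ up to logarithmic factors. Passing to a submatrix discards states, whereas we sum over variables. In our setting the gap is polynomial even when only one variable is removed.

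Three outside ideas enter the constructions. Lemma 3 was suggested by Seigal and Montúfar's description [SM18] of $2\times2\times2$ arrays of nonnegative rank three. The signs in equation (1) are those of a graph state, and Lemma 5 is the familiar rank computation for such states [HEB04]. The exponent $1/2$ comes from Shitov's bound [Shi19] on the nonnegative rank of generic distance matrices.

## 2. Notation and Terminology

The taxa are $[n]=\{1,\dots,n\}$. Trees are unrooted, with leaves labeled by taxa and internal vertices of valence 3. The *branches* at an internal vertex $v$ of $T$ are the three components of $T-v$. Each edge defines a *split* $A|B$ of the taxa, called *non-trivial* if $|A|,|B|\ge2$. The tree induced on $K\subseteq[n]$ is $T_K$.

The *caterpillar* has internal vertices $v_2,\dots,v_{n-1}$ along a path. Leaf $i$ is attached to $v_i$ for $1<i<n$, leaf $1$ to $v_2$, and leaf $n$ to $v_{n-1}$.

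A *distribution* is a nonnegative $\kappa\times\dots\times\kappa$ array $X$ with entries summing to 1. Its marginal on $K$ is $X_K$, and $\|X-Y\|$ denotes total variation distance.

**Definition.** An *$r$-state model* on $T$ is a family of random variables, one at each vertex, generated by a root distribution and stochastic matrices on the edges. Leaf variables take values among the $\kappa$ bases, and internal variables take at most $r$ values. The set of resulting leaf distributions is $\mathcal G_r(T)$.

Thus $\mathcal G_\kappa(T)$ is the stochastic general Markov model, with singular matrices allowed. As in [AR04], *real* or *complex parameters* are obtained by dropping nonnegativity while keeping unit row sums.

We use three standard facts.

* **(F1)** Variables at the vertices form a model on $T$ if, and only if, the three branches at each internal vertex are conditionally independent given the variable there.
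* **(F2)** If $X\in\mathcal G_r(T)$, then $X_K\in\mathcal G_r(T_K)$. A mixture of elements of $\mathcal G_r(T)$ and $\mathcal G_{r'}(T)$ lies in $\mathcal G_{r+r'}(T)$.
* **(F3)** Let $A|B$ be a split of $T$, and let $E_a$ and $E'_b$ be events depending on the leaves in $A$ and in $B$, respectively. In an $r$-state model, the matrix $\big(\Pr(E_a\cap E'_b)\big)_{a,b}$ has nonnegative rank at most $r$.

Here the *nonnegative rank* $\operatorname{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices summing to it. The matrices of a given size with $\operatorname{rank}_+\le r$ form a closed set. When the events in (F3) are the individual patterns, the matrix is the *flattening* along $A|B$. In the general Markov model it has rank at most $\kappa$, even for complex parameters.

## 3. Proper Marginals and Incompatible Parameters

In this section we prove the following.

**Theorem 1.** *For each $\kappa\ge3$ there is $c=c(\kappa)>0$ with the following property. For every $n\ge5$, with $T$ the caterpillar, there is a distribution $X$ on $n$ taxa such that*

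*(a) $X_K\in\mathcal G_\kappa(T_K)$ for every proper subset $K$ of the taxa, and $X$ itself arises from real parameters on $T$;*

*(b) for every tree $T'$ and every $Y\in\mathcal G_\kappa(T')$, some quartet $Q$ has $\|X_Q-Y_Q\|\ge c$.*

To construct $X$, let $b_1,\dots,b_{n-1}$ be independent fair bits. We regard $b_i$ as a *link* between taxa $i$ and $i+1$. Give each link a direction, and define $(\alpha_i,\beta_i)$ by the table

| link $i$ points | $b_i=0$ | $b_i=1$ |
|---|---|---|
| left | $(0,3)$ | $(2,-1)$ |
| right | $(3,0)$ | $(-1,2)$ |

In either case $\mathbb E\alpha_i=\mathbb E\beta_i=1$ and $\mathbb E\alpha_i\beta_i=-1$.

Put $w_1=\alpha_1$ and $w_n=\beta_{n-1}$. For $1<i<n$, the product $\beta_{i-1}\alpha_i$ lies in $[-3,9]$. Using fresh independent randomness, choose $w_i\in\{-3,9\}$ with this product as its conditional mean given the bits. Independence of the links gives

$$\mathbb E\prod_{i\in I}w_i=(-1)^{e(I)}\qquad(I\subseteq[n]),\tag{1}$$

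where $e(I)$ counts the pairs $\{i,i+1\}\subseteq I$.

The joint law of two-valued variables is determined by their value sets and the moments in (1). So the directions matter only through the value sets of $w_1$ and $w_n$. Let $W$ be the law obtained when link $1$ points left and link $n-1$ points right, so that $w_1,w_n\in\{0,2\}$.

Encode the smaller and larger values of each $w_i$ as bases 1 and 2, and set

$$X=\frac1{\kappa-2}\Big(W+\sum_{s=4}^{\kappa}\delta_{(s,\dots,s)}\Big),\tag{2}$$

where $\delta$ denotes a point mass. For $\kappa=3$ this is just $W$.

**Lemma 2.** *The distribution $X$ satisfies part (a) of Theorem 1.*

*Proof.* Fix a taxon $j$. Direct the links $i<j$ to the left and the links $i\ge j$ to the right. By (1), the law of $(w_i)_{i\ne j}$ is the corresponding marginal of $W$. Replace $w_j$ by a constant, and define a variable $\sigma_i\in\{\circ,0,1\}$ at each $v_i$ as follows.

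* For $i<j$, let $\sigma_i=\circ$ if $b_i=0$, and $\sigma_i=b_{i-1}$ otherwise.
* For $i>j$, let $\sigma_i=\circ$ if $b_{i-1}=0$, and $\sigma_i=b_i$ otherwise.
* For $i=j$, let $\sigma_i=\circ$.

For $i\neq j$ the variable $\sigma_i$ determines $\beta_{i-1}\alpha_i$, since this product is zero when $\sigma_i=\circ$. Thus leaf $i$ is a function of $\sigma_i$ and its own randomness.

The left branch at $v_i$ depends only on $b_1,\dots,b_{i-1}$ and the randomness of its leaves. The right branch depends only on $b_i,\dots,b_{n-1}$ and the randomness of its leaves. Conditioning on a value of $\sigma_i$ restricts $(b_{i-1},b_i)$ to a product set, so these branches remain independent. By (F1) we have a 3-state model on $T$. The point masses in (2) use $\kappa-3$ further states, so (F2) gives $X_K\in\mathcal G_\kappa(T_K)$ whenever $j\notin K$.

For $j=n$ the same argument works without replacing $w_n$, which then takes the values $-1,3$. Multiply the matrix on the edge to leaf $n$ by the matrix that acts on bases 1 and 2 as

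$$\begin{pmatrix}3/2&-1/2\\-1/2&3/2\end{pmatrix}$$

and fixes the other bases. This replaces each of the values $-1,3$ by a signed combination of $0,2$ with the same mean. It preserves (1), and so yields real parameters for $X$. $\square$

For the lower bound, let $y_i$ be the function of the base at leaf $i$ that equals $w_i-1$ on bases 1 and 2, and is zero on the others. Then $y_1,y_n\ge-1$. Under $W$, equation (1) gives

$$\mathbb Ey_i=0,\quad \mathbb Ey_iy_{i+1}=-2,\quad \mathbb Ey_iy_j=0\ \ (|i-j|\ge2),\quad \mathbb Ey_{i-1}y_iy_{i+1}=4.\tag{3}$$

The next lemma shows that a hidden vertex must make an extreme prediction on one of its two sides.

**Lemma 3.** *Let $f,g,h$ be mean-zero functions on a probability space with at most three points, all of positive mass. Suppose that*

$$\mathbb Efh=0,\qquad\mathbb Efg=\mathbb Egh=-2,\qquad\mathbb Efgh=4.$$

*Then there are exactly three points, both $\{1,f,g\}$ and $\{1,g,h\}$ are bases of the space of functions, and $\min f\le-2$ or $\min h\le-2$.*

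*Proof.* The functions $1,f,h$ are non-zero and orthogonal, so there are three points and these functions form a basis. The coefficients of $g$ on $f$ and on $h$ are both non-zero, which gives the other two bases.

Since $fh$ has mean zero, $fh=af+bh$ for some $a,b$. Multiplying by $g$ and taking expectations gives $a+b=-2$. Hence

$$f(h+2)=b(h-f),\qquad h(f+2)=a(f-h),$$

and therefore

$$fh\,(f+2)(h+2)=-ab\,(f-h)^2.$$

If $f,h>-2$ everywhere, then $fh$ does not change sign. Having mean zero, it vanishes identically, contrary to $\mathbb Efgh=4$. $\square$

We next show that adjacent vertices cannot both make such a prediction across the edge between them. For any model on $T$, with variable $\sigma_j$ at $v_j$, write

$$f_j=\mathbb E[y_{j-1}\mid\sigma_j],\qquad g_j=\mathbb E[y_j\mid\sigma_j],\qquad h_j=\mathbb E[y_{j+1}\mid\sigma_j].$$

For $Q=\{i-1,i,i+1,i+2\}$, the internal vertices of $T_Q$ are $v_i$ and $v_{i+1}$. The same notation therefore applies to models on $T_Q$, with $j=i,i+1$.

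**Lemma 4.** *There is $c_1=c_1(\kappa)>0$ such that the following holds for each $Q=\{i-1,i,i+1,i+2\}$. In any $\kappa$-state model on $T_Q$ with leaf distribution at distance less than $c_1$ from $X_Q$, all $\kappa$ states at $v_i$ and $v_{i+1}$ have positive probability, and*

*(i) for $j=i,i+1$, either $\min f_j<-3/2$ or $\min h_j<-3/2$;*

*(ii) $h_i(s)f_{i+1}(s')<9/4$ for all states $s$ at $v_i$ and $s'$ at $v_{i+1}$.*

*Proof.* Suppose first that the leaf distribution is exactly $X_Q$, and let $j\in\{i,i+1\}$. Given a state of positive probability at $v_j$, the leaves $j-1,j,j+1$ are independent, so their conditional support is a product set. By (2), this set either lies in $\{1,2\}^3$ or is a single constant pattern with base at least 4. Call states of the first kind *main*. Each of the $\kappa-3$ constant patterns needs its own state, so there are at most three main states. On the other states, $f_j$ and $h_j$ vanish.

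Condition on the event that all four leaves lie in $\{1,2\}$. Almost surely this is the event that $\sigma_i$ is main, and also the event that $\sigma_{i+1}$ is main. We thus obtain a model on $T_Q$ for $W_Q$. By (3) and conditional independence, Lemma 3 applies to $f_j,g_j,h_j$. This proves (i). It also shows that there are exactly three main states, so all $\kappa$ states have positive probability.

In the conditioned model, we claim that all functions $\phi$ of $\sigma_i$ and $\psi$ of $\sigma_{i+1}$ satisfy

$$\mathbb E\phi\psi=\mathbb E\phi\;\mathbb E\psi-\tfrac12\,\mathbb E[\phi h_i]\;\mathbb E[\psi f_{i+1}].\tag{4}$$

By Lemma 3 it suffices to take $\phi\in\{1,f_i,g_i\}$ and $\psi\in\{1,g_{i+1},h_{i+1}\}$. If either function is 1, then (4) holds because $h_i$ and $f_{i+1}$ have mean zero. Otherwise the left side is $\mathbb Ey_ay_b$, with $a\in\{i-1,i\}$ and $b\in\{i+1,i+2\}$. By (3), both sides equal $-2$ for $(\phi,\psi)=(g_i,g_{i+1})$, and both vanish in the other three cases.

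Taking $\phi$ and $\psi$ to be indicators of main states $s,s'$ gives

$$0\le\Pr(s,s')=\Pr(s)\Pr(s')\big(1-\tfrac12h_i(s)f_{i+1}(s')\big).$$

Hence $h_i(s)f_{i+1}(s')\le2$, which proves (ii) in the exact case.

The stochastic parameters on a quartet tree form a compact space, and the conclusions of the lemma define an open subset of it. The image of the complement is compact and, as just shown, does not contain $X_Q$. It is therefore at positive distance from $X_Q$. Finally, $X_Q$ and the functions $y$ depend only on whether $Q$ contains taxon 1 or taxon $n$. So one constant $c_1$ works for all $i$ and $n$. $\square$

It remains to exclude trees other than the caterpillar.

**Lemma 5.** *Let $Q$ be the union of two disjoint pairs $\{i,i+1\}$ and $\{j,j+1\}$, and let $A|B$ be a partition of $Q$ separating both pairs. Then the flattening of $X_Q$ along $A|B$ has rank $\kappa+1$.*

*Proof.* Let $\Gamma$ be the $2\times2$ zero-one matrix recording which taxa of $A$ are consecutive to which taxa of $B$. It is a permutation matrix with at most one additional 1, so it is invertible modulo 2.

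Invertible row and column operations turn the flattening of $W_Q$ into the matrix of moments

$$(-1)^{e(I\cup J)}=(-1)^{e(I)}(-1)^{e(J)}(-1)^{\mathbf 1_I^T\Gamma\mathbf 1_J}\qquad(I\subseteq A,\ J\subseteq B).$$

This is a $4\times4$ Hadamard matrix, so it has rank 4. The point masses in (2) contribute $\kappa-3$ further diagonal blocks of rank 1. $\square$

*Proof of Theorem 1.* Part (a) is Lemma 2. Only finitely many arrays and partitions occur in Lemma 5, over all $n$. So there is $c_2(\kappa)>0$ such that each of these arrays is at distance at least $c_2$ from every array whose corresponding flattening has rank at most $\kappa$. Let $c=\min(c_1,c_2)$, and suppose that $Y\in\mathcal G_\kappa(T')$ has $\|X_Q-Y_Q\|<c$ for all quartets $Q$.

If $T'\ne T$, then $T'$ has a non-trivial split not of the form $\{1,\dots,i\}|\{i+1,\dots,n\}$. This split separates at least two consecutive pairs. If no two of these pairs were disjoint, they would be exactly $\{i-1,i\}$ and $\{i,i+1\}$ for some $i$, and the split would be trivial. So Lemma 5 applies, and (F3) contradicts the choice of $c_2$.

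Thus $T'=T$, and Lemma 4 applies for $2\le i\le n-2$. Since $y_1\ge-1$, we have $f_2\ge-1$, so $\min h_2<-3/2$ by (i). If $\min h_i<-3/2$, then (ii) gives $\min f_{i+1}>-3/2$, and (i) gives $\min h_{i+1}<-3/2$. By induction, $\min h_{n-1}<-3/2$. This is impossible because $y_n\ge-1$. $\square$

*Remark.* Non-singularity is the only hypothesis of Theorem 5 of [AR04] that needs to fail. In the models of Lemma 2, all $\kappa$ states occur at each internal vertex of $T_K$. The matrices between internal vertices have rank at most $\kappa-1$, since adjacent variables $\sigma_i,\sigma_{i+1}$ interact only through the bit $b_i$. Hence none is a permutation. If each leaf is independently replaced by a uniform base with probability $c/8$, then all pattern frequencies become positive, and Theorem 1 still holds with $c/2$ in place of $c$.

The theorem of [AR04] also covers complex parameters. If the local trees may depend on the subset, as they may in that paper, then this version fails as well.

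**Proposition 6.** *For $\kappa\ge3$ and $n\ge5$ there is a distribution each of whose proper marginals arises from stochastic parameters on some tree, but whose quartet marginals are not reproduced by complex parameters on any $n$-taxon tree.*

*Proof.* Place the taxa on a cycle with $n$ links, all pointing left. Choose every $w_i\in\{-3,9\}$ with conditional mean $\beta_{i-1}\alpha_i$, with indices modulo $n$, and define $X$ by (2). Then (1) holds with $e(I)$ counting edges of the cycle.

After one taxon is deleted, the others lie in a row. The variables defined for $i<j$ in Lemma 2 then give a model on the caterpillar for that row.

Any non-trivial split separates two disjoint consecutive pairs of the cycle. Since $n\ge5$, these four taxa span at most three edges, so the proof of Lemma 5 applies. The resulting flattening has rank $\kappa+1$, which excludes complex parameters on any tree with that split. $\square$

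## 4. Quartets and the Number of Hidden States

We now allow the global model more hidden states than the local ones, and ask that it reproduce the quartet marginals exactly.

**Definition.** For a distribution $X$, let $r(X)$ be the least $r$ for which there are a tree $T'$ and $Y\in\mathcal G_r(T')$ with $Y_Q=X_Q$ for every quartet $Q$.

**Theorem 7.** *There is an absolute constant $\gamma>0$ such that the following hold for all $\kappa\ge3$ and $n\ge5$.*

*(a) There is a distribution $X$ with $r(X)\ge\gamma\sqrt n$ such that $X_K\in\mathcal G_5(T_K)$ for every tree $T$ and every proper subset $K$ of the taxa.*

*(b) For $1\le N<n$, there are a tree $T$ and a distribution $X$ with $r(X)\ge\gamma\sqrt N$ such that $X_K\in\mathcal G_3(T_K)$ whenever $|K|<n-N$.*

*Moreover, $X$ lies in the Zariski closure of $\mathcal G_5(T)$ in (a), and of $\mathcal G_3(T)$ in (b).*

The local models in (a) are general Markov models when $\kappa\ge5$. Those in (b) are general Markov models for every $\kappa\ge3$, including the case of DNA.

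The proof uses the following result.

**Theorem 8.** *(Theorem 1 of [Shi19]) If $m\ge3$ and the real numbers $\theta_1,\dots,\theta_m$ are algebraically independent over $\mathbb Q$, then the matrix $\big((\theta_u-\theta_{u'})^2\big)_{u,u'}$ has nonnegative rank at least $2\sqrt m-2$.*

We also use the existence of cubic expanders [Bol88]: there is $\eta>0$ such that, for every sufficiently large even $q$, some 3-regular graph on $q$ vertices has at least $\eta|U|$ edges leaving each vertex set $U$ with $|U|\le q/2$.

Our distribution is a mixture of product distributions with one negative weight. Summing over a suitable taxon cancels that weight, while a linear combination of quartet marginals exposes it.

Name three of the bases $0,1,*$, with unit vectors $\mathbf e_0,\mathbf e_1,\mathbf e_*$. Fix non-empty sets $S,P\subseteq[n]$, a number $\epsilon>0$, and numbers $\theta_i>0$ for $i\in S$. Write $\theta_I=\prod_{i\in I}\theta_i$. For $s=0,1,2$, put

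$$\Pi_s=\bigotimes_{i=1}^n\mu_{s,i},\qquad \mu_{s,i}=\begin{cases}\mathbf e_0+\epsilon\,\theta_i^{\,s}\,\mathbf e_1,&i\in S,\\ \mathbf e_0,&i\notin S.\end{cases}$$

For $l\in P$, obtain $\Pi^{(l)}$ from $\Pi_1$ by replacing its $l$th factor with the multiple of $\mathbf e_*$ that has the same sum of entries. Define

$$Z(t,\mathbf a)=\Pi_0+t\,\Pi_1+\Pi_2+\sum_{l\in P}a_l\,\Pi^{(l)}.$$

Let $\mathbf 2=(2,\dots,2)$. At the pattern with 1 on $I\subseteq S$ and 0 elsewhere, $Z(-2,\mathbf 2)$ has the entry

$$\epsilon^{|I|}(1-\theta_I)^2.\tag{5}$$

Its other entries are clearly nonnegative, and its total mass $C$ is positive. We take $X=Z(-2,\mathbf 2)/C$.

**Lemma 9.** *Let $T$ be any tree. Then $X_K\in\mathcal G_5(T_K)$ whenever $P\not\subseteq K$, and $X$ lies in the Zariski closure of $\mathcal G_5(T)$. If $S|P$ is a split of $T$, both statements hold with 3 in place of 5.*

*Proof.* We first show that $Z(t,\mathbf a)$, normalized, lies in $\mathcal G_5(T)$ when $t$ and all $a_l$ are nonnegative. Choose a term of $Z(t,\mathbf a)$ with probability proportional to its mass, and sample the leaves from that term. The terms $\Pi_0$ and $\Pi_2$ have *class* 0 and 2, and all others have class 1.

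In class 1, *mark* a taxon: $l$ for the term $\Pi^{(l)}$, and a fixed $l_0\in P$ for the term $\Pi_1$. Given class 1 and the mark, the leaves are independent, and each unmarked leaf $i$ has law proportional to $\mu_{1,i}$.

At each internal vertex, record the class and, in class 1, the branch containing the mark. This takes five values. Given class 0 or 2, all hidden variables are constant and the leaves are independent. Given class 1 and the marked branch, the hidden variables in the other two branches are constant. The leaves in those branches are independent of each other and of the marked branch. So (F1) holds.

Suppose now that $S|P$ is a split of $T$. At a vertex on the $S$ side of its edge, the mark can lie in only one branch, so only three values occur. At each vertex on the $P$ side, merge the values "class 0", "class 2" and "mark in the branch containing $S$". Given the merged value, all variables in the two branches not containing $S$ are constant. Thus (F1) still holds, now with three states.

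For $l\in P$, summing over the $l$th index sends $\Pi^{(l)}$ and $\Pi_1$ to the same array. Hence $Z(-2,\mathbf 2)$ has the same marginal on $[n]\setminus\{l\}$ as $Z(0,\mathbf a)$, where $a_l=0$ and all other entries of $\mathbf a$ are 2. With (F2), this proves the claims about marginals.

Finally, a homogeneous polynomial vanishing on the model vanishes at $Z(t,\mathbf 2)$ for all $t\ge0$, and therefore at $t=-2$. Every polynomial can be homogenized using the sum of the entries, so $X$ lies in the Zariski closure. $\square$

**Lemma 10.** *Suppose that $Y\in\mathcal G_r(T')$ has the same quartet marginals as $X$, and let $A|B$ be a split of $T'$. For taxa $u\in S\cap A$ and two-element sets $J\subseteq S\cap B$, put*

$$F_\epsilon(u,J)=\sum_{L\subseteq S\setminus(\{u\}\cup J)}\epsilon^{|L|}\,(1-\theta_u\theta_J\theta_L)^2.$$

*Then $\operatorname{rank}_+F_\epsilon\le r$.*

*Proof.* Write $x_i$ for the base at leaf $i$. Under $X$, two leaves never both show $*$. This is a property of the 2-taxon marginals, so it holds under $Y$ too.

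For $I\subseteq S$ with $|I|=3$, let $D_I$ be the event that all leaves in $I$ show 1 and no leaf shows $*$. Under either distribution,

$$\Pr(D_I)=\Pr(x_i=1\text{ for all }i\in I)-\sum_{l\notin I}\Pr(x_l=*,\ x_i=1\text{ for all }i\in I).$$

Each term involves at most four taxa, so $X$ and $Y$ give $D_I$ the same probability. For $I=\{u\}\cup J$, equation (5) shows that this probability is $\epsilon^3F_\epsilon(u,J)/C$.

The event $D_{\{u\}\cup J}$ is the intersection of an event on $A$ depending only on $u$ with an event on $B$ depending only on $J$. The lemma follows from (F3). $\square$

*Proof of Theorem 7.* For (a), take $S=P=[n]$ and $N=n$. For (b), take $|S|=N$, let $P$ be its complement, and let $T$ be any tree with the split $S|P$. By Lemma 9, it remains to choose $\theta$ and $\epsilon$ so that $r(X)\ge\gamma\sqrt N$. By decreasing $\gamma$, we may assume that $N$ is large.

Let $q$ be the largest even integer with $5q/2\le N$, and let $H$ be a cubic expander on $q$ vertices. Identify the $q$ vertices and $3q/2$ edges of $H$ with distinct taxa in $S$. Choose algebraically independent positive numbers $\theta_u$ for the vertices. For each edge put

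$$\theta_{uv}=\frac1{\theta_u\theta_v},$$

and put $\theta_i=1$ for any remaining taxa of $S$.

Let $T'$ be any tree. Some edge of $T'$ has at least $q/3$ vertices of $H$ on each side. Otherwise we could direct every edge toward its side with more than $2q/3$ of them. A sink would then be an internal vertex with fewer than $q/3$ in each branch, which is impossible.

The split of this edge separates the ends of at least $\eta q/3$ edges of $H$. Name its sides $A|B$ so that at least half of these edges, regarded as taxa, lie in $B$. Their ends in $A$ form a set $U$ with $|U|\ge\eta q/18$.

For each $u\in U$, choose a neighbor $v$ in $H$ such that both taxa $v$ and $uv$ lie in $B$, and let $J_u=\{v,uv\}$. Then $\theta_{J_u}=1/\theta_u$. So for $u,u'\in U$,

$$\lim_{\epsilon\to0}F_\epsilon(u,J_{u'})=\Big(1-\frac{\theta_u}{\theta_{u'}}\Big)^2=\frac{(\theta_u-\theta_{u'})^2}{\theta_{u'}^2}.$$

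Positive column scalings do not change nonnegative rank. By Theorem 8, the limiting matrix therefore has nonnegative rank at least $2\sqrt{\eta q/18}-2$. Since the matrices of smaller nonnegative rank form a closed set, the same bound holds for $F_\epsilon$ for all sufficiently small $\epsilon$.

There are finitely many trees $T'$, so one $\epsilon>0$ works for all of them. For this $\epsilon$, Lemma 10 gives $r(X)\ge2\sqrt{\eta q/18}-2\ge\gamma\sqrt N$. $\square$

Two simple upper bounds limit how far these examples can be strengthened.

**Proposition 11.** *Let $X$ be a distribution on $n\ge5$ taxa.*

*(a) $r(X)\le\sum_{j=0}^4\binom nj(\kappa-1)^j$.*

*(b) Suppose that $X_K\in\mathcal G_r(T_K)$ for all proper subsets $K$. Then for each positive integer $t\le n$, some $Y\in\mathcal G_{tr}(T)$ has $\|X_Q-Y_Q\|\le4/t$ for all quartets $Q$.*

*Proof.* By Proposition 11 of [AR04], the sum in (a) is the rank of the linear map $X\mapsto(X_Q)_Q$. By Carathéodory's theorem for cones, a mixture of that many point masses has the same quartet marginals as $X$. Now apply (F2).

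For (b), choose $t$ taxa. For each one, extend a model for the other $n-1$ taxa to $T$ by making the omitted leaf constant. Let $Y$ be the uniform mixture of these $t$ models. On any quartet, at most four of them disagree with $X$. $\square$

Thus the growth in Theorem 7 can only be polynomial. Also, an error bounded below by a fixed constant, as in Theorem 1, cannot persist for arbitrarily many hidden states.

## 5. Two Bases and Compatible Parameters

A singular $2\times2$ Markov matrix makes the two sides of its edge independent. This rules out the behavior seen above.

**Theorem 12.** *Let $\kappa=2$ and $n\ge4$. Suppose that each quartet marginal of a distribution $X$ arises from stochastic parameters, possibly singular, on some quartet tree. Then there are a tree $T$ and $Y\in\mathcal G_2(T)$ with $Y_Q=X_Q$ for all quartets $Q$.*

*Proof.* In a 2-state model, let $z_x$ be the variable at vertex $x$, standardized to mean 0 and variance 1. Put $z_x=0$ if that variable is constant. Let $\rho_{xy}=\mathbb Ez_xz_y$. Since $\mathbb E[z_y\mid z_x]=\rho_{xy}z_x$, correlations multiply along paths. An edge of correlation zero has independent sides.

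It follows from the quartet models that "$i=j$ or $\rho_{ij}\ne0$" is an equivalence relation on the taxa. It also follows that each $X_Q$ is the product of its marginals on the classes. Models for different classes can be joined into one tree by edges with rank-one matrices, after subdividing edges where needed. A class of at most four taxa has a model by hypothesis. We may therefore assume that $n\ge5$ and all $\rho_{ij}\ne0$.

If $m$ is the median vertex of taxa $i,j,k$ in a quartet model, then

$$\rho_{ij}\rho_{ik}\rho_{jk}=(\rho_{im}\rho_{jm}\rho_{km})^2>0.$$

So after changing signs of the $z_i$ to make every $\rho_{1i}$ positive, all $\rho_{ij}$ are positive. Changing signs at internal vertices then makes all edge correlations positive in every quartet model. Give each edge the length $-\log\rho\ge0$.

Let $s_x=\mathbb Ez_x^3$. This number determines the law of the standardized two-valued variable $z_x$, and $s_x,s_y,\rho_{xy}$ determine the law of $(z_x,z_y)$. A model is thus determined by its edge lengths and the numbers $s_x$. Conditional independence at the median gives

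$$s_m=\frac{\mathbb Ez_iz_jz_k}{\sqrt{\rho_{ij}\rho_{ik}\rho_{jk}}}.\tag{6}$$

The distances $d(i,j)=-\log\rho_{ij}$ are realized on every quartet by a tree with nonnegative edge lengths. By the four-point theorem [Bun71], they are realized by one such tree $T$ on all the taxa, which we make trivalent using edges of length zero.

On a quartet, $d$ determines the edge lengths, and it determines the topology unless the internal length is zero. In that case the two hidden variables coincide, and the model may be placed on any of the three topologies. So each $X_Q$ has a model $\mathcal M_Q$ on $T_Q$ with the lengths induced from $T$.

For an internal vertex $v$ of $T$, define $s_v$ by (6), using one taxon from each branch. Replacing $i$ by another taxon $i'$ from the same branch does not change the value, because both triples have median $v$ in $\mathcal M_{\{i,i',j,k\}}$. Hence $s_v$ is well defined, and agrees with its value in every $\mathcal M_Q$ having $v$ as a vertex.

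Each edge $xy$ of $T$ is an edge of some $T_Q$. The model $\mathcal M_Q$ then supplies a probability law for $(z_x,z_y)$ with the prescribed $s_x$, $s_y$ and correlation. These laws have consistent marginals, so they define a 2-state model on $T$. Its restriction to any $T_Q$ has the same lengths and third moments as $\mathcal M_Q$, and therefore has leaf distribution $X_Q$. $\square$

## 6. Geometric Viewpoint

The equations of the general Markov model have strong finiteness properties. For fixed $\kappa$, the phylogenetic variety is defined by polynomials whose degree is bounded independently of the tree [DK14, DE15]. On the non-singular locus treated in [AR04], stochasticity of the parameters can moreover be checked on quartets.

The distribution of Theorem 1 lies on the phylogenetic variety, and all of its proper marginals lie in the stochastic model. Consequently, for $\kappa\ge3$ and the caterpillar $T$, the set $\mathcal G_\kappa(T)$ cannot be defined by imposing phylogenetic invariants together with necessary conditions that each involve a proper subset of the taxa. Such conditions cannot even ensure that a stochastic model approximates the quartet marginals to within $c(\kappa)$.

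The examples are far from the near-diagonal arrays emphasized in [AR04], where the 2-taxon marginals force non-singularity. They show that this restriction does essential work once there are three bases.

Two quantitative questions remain. We do not know whether five states can be reduced to three or four in Theorem 7(a). We also do not know where, between the orders $n^{1/2}$ and $n^4$, the largest possible value of $r(X)$ lies under the hypothesis there on proper marginals.
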